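# The Value of a Crowd in Bandit Exit Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ players operates a one-arm bandit of the same unknown type. Payoffs are private, and exits are public and irreversible. We determine when the players leave and what they earn in every Nash equilibrium, up to a number of stages that does not depend on $N$, the discount factor or the prior. In the bad state, the whole population leaves within a bounded expected time of the first date at which some private belief falls below an explicit cutoff. The cooperative optimum obeys the same formula with the prior odds divided by $N$, up to an iterated logarithm that cannot be removed. For patient players this gives Lai–Robbins formulas in which Rényi divergences replace the Kullback–Leibler divergence. For a fixed discount factor and $N\to\infty$, we locate symmetric equilibrium payoffs within one stage of a closed form, under a condition on good news. We also show that, when the first exits are random, perfect learning depends on whether good news is bounded.

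KEYWORDS: one-arm bandit, exit games, social learning, regret, social efficiency.

## Introduction

Consider many firms that try the same uncertain business. Each sees its own profits and sees which rivals have given up. How long does a bad business survive? How much does a firm gain from watching the others? How much more could the firms gain by cooperating? This paper answers these questions for general payoff distributions and any number of players.

The model is due to Rosenberg, Solan and Vieille [RSV07]. They showed that equilibria are in cutoff strategies. They also showed that a large population learns the state at once if a single payoff can be arbitrarily bad news. Salomon [Sal] dropped that assumption and found an alternative for the first exits as $N\to\infty$. Either a positive fraction of the players leaves and reveals the state, as in the continuum model of Caplin and Leahy [CL94], or the expected number of exits stays bounded. In symmetric equilibria of the second kind this number is asymptotically Poisson. Salomon raises the questions of social efficiency and of the speed of revelation, but his results do not follow the game beyond a Poisson wave. The difficulty is that later cutoffs solve a fixed point problem over all public histories.

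More is known for special signals. Murto and Välimäki [MV11] solve for the symmetric equilibrium when the only signal is conclusive good news, so that all uninformed players share one belief. Chamley and Gale [CG94] and Murto and Välimäki [MV13] study timing games in which private information arrives only once. In [MV13], the play of a large population is driven by its extreme signals. Renault, Solan and Vieille [RSV25] treat two players with conclusive news and reversible actions. Karamched et al. [KSO+20] observe that the first decision in a large group sets off waves of others, for Brownian evidence and exogenous thresholds. A separate literature studies long-run error rates when actions are reversible and signals are free [HMST21, HST24, Bra25], with exact equilibrium rates now known for symmetric binary signals [Liu26]. We know of no earlier determination of equilibrium or cooperative payoffs in the exit game with general signals.

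Our claim is that these payoffs can be found without solving the fixed point problem. Call *alarm* the first date at which some player's private belief is so low that he would not gain from one more stage even if it revealed the state. The alarm is a first passage time for $N$ independent random walks, and involves no strategy. We prove four things.

1. In every equilibrium, in the Low state, all $N$ players leave within a bounded expected time of the alarm. This gives each player's payoff up to a constant.
2. A cooperating team achieves what equilibrium players would achieve if the prior odds were divided by $N$. The error is at most an iterated logarithm plus a constant, and this is sharp.
3. For patient players, observing others has a first-order value only when $N$ is at least a power of the horizon $1/(1-\delta)$. We compute this value and the loss from not cooperating.
4. For a fixed discount factor, a large crowd is worth, up to one stage, an upgrade of one's own signal to conclusive good news. With unbounded good news every equilibrium reveals the state in the limit. With bounded signals, each of Salomon's Poisson equilibria leads everybody out of a good business with probability bounded away from zero.

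Section 1 states the model and the results, and Section 2 outlines the arguments. Section 3 contains the proofs, except for two computations given in the appendix.

## 1 Model and results

### 1.1 Model

The state is High ($H$) with probability $p_0\in(0,1)$ and Low ($L$) otherwise. We write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probability and expectation in state $\theta$. Given the state, the payoffs $X^i_n$ ($1\le i\le N$, $n\ge1$) are i.i.d., with density $f_\theta$ with respect to some reference measure. The two laws have the same null sets. Their means are $\overline\theta>0$ in state $H$ and $\underline\theta<0$ in state $L$.

Decisions are simultaneous and are taken at dates $n=0,1,\dots$, where date $n$ opens stage $n+1$. At date $n$ an active player $i$ knows $X^i_1,\dots,X^i_n$. He also knows the public history $h_n$, which records who left at each date before $n$. He either stays or leaves for good. If he leaves at date $\tau_i\le\infty$, he receives $\sum_{k=1}^{\tau_i}\delta^{k-1}X^i_k$, where $\delta\in(0,1)$. The dates of the first and last exits are
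$$\sigma=\min_i\tau_i,\qquad \zeta=\max_i\tau_i .$$

**Remarks**

- Players may randomize, using private seeds that are independent of everything else. Equilibrium means Nash equilibrium, and symmetry is assumed only where stated.
- Symmetric equilibria exist when the private belief has a density ([RSV07], [Sal, Theorem 1.1]). Our proofs do not use that assumption.

### 1.2 Regret and the alarm

Set
$$\ell^i_n=\frac{f_H(X^i_n)}{f_L(X^i_n)},\qquad Z^i_n=\ell^i_1\cdots\ell^i_n,\qquad \rho=\mathbf E_L\sqrt{\ell^i_1}\in(0,1),\qquad \alpha=1-\rho .$$
Let $\mu\in[0,1)$ and $\nu\in(1,\infty]$ be the essential infimum and supremum of $\ell^i_1$. They measure the worst and the best news that one payoff can bring. **Throughout, $C$ denotes a finite constant that depends only on $\rho$.** Its value may change from line to line.

Let $d(n)=(1-\delta^n)/(1-\delta)$ and
$$z=\frac{p_0\,\overline\theta}{(1-p_0)\,|\underline\theta|\,(1-\delta)} .$$
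The expected payoff of player $i$ is $\frac{p_0\overline\theta}{1-\delta}-(1-p_0)|\underline\theta|\,r_i$, where
$$r_i=\mathbf E_L\,d(\tau_i)+z\,\mathbf E_H\,\delta^{\tau_i}.$$
We call $r_i$ his *regret*. It is his loss relative to knowing the state, counted in stages wasted in the Low state.

The number $z$ is the ratio of the prior odds to the odds of the cutoff $p^*$ of [RSV07], which solves $p^*\overline\theta/(1-\delta)+(1-p^*)\underline\theta=0$. Thus the private belief of player $i$ is at most $p^*$ exactly when $zZ^i_n\le1$. An isolated player optimally leaves when $zZ^i_n$ falls to some level $\bar x\ge1$. For $w>0$ define
$$T_N(w)=\inf\{n\ge0:\ \min_j wZ^j_n\le1\},$$
$$R_N(w)=\mathbf E_L\,d(T_N(w))=\sum_{n\ge0}\delta^n\,\mathbf P_L\big(T_1(w)>n\big)^N .$$
The *alarm* is $T_N(z)$.

### 1.3 Exit times and social efficiency

#### 1.3.1 Uniform results

**Theorem 1.1.** *For all $N$, $\delta$ and $p_0$, every equilibrium satisfies*
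$$\mathbf E_L\Big[\max_{i}\big|\tau_i-T_N(z)\big|\Big]\le C .$$
*Moreover, for every player $i$ and every integer $k\ge0$,*
$$\mathbf P_L\big(|\tau_i-T_N(z)|>3k+1\big)\le \frac{8\rho^k}{\alpha},\qquad \mathbf P_H(\tau_i<\infty)\le\frac4{\alpha^2z}.$$

In an asymptotically deterministic equilibrium of [Sal], all Low-state exits occur within two consecutive stages. By Theorem 1.1, every equilibrium of every finite game behaves in this way, with "two" replaced by a random number of bounded mean.

Let $r^{\rm co}$ be the infimum of $\frac1N\sum_i r_i$ over all strategy profiles. Cooperating players still communicate only by leaving. Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a number that is at most $1$.

**Theorem 1.2.** *For all $N$, $\delta$ and $p_0$:*

*(a) in every equilibrium and for every player $i$,*
$$|r_i-R_N(z)|\le C;$$

*(b) the cooperative regret satisfies*
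$$R_N(z/N)-C\ \le\ r^{\rm co}\ \le\ R_N(z/N)+\log^*\min(N,z)+C .$$

So neither the choice of equilibrium nor a player's role in it is worth more than a bounded number of stages. Up to the stated errors, the gain from observing others is $R_1(z)-R_N(z)$. The further gain from cooperating is $R_N(z)-R_N(z/N)$. A team gives up earlier than equilibrium players do, because an exit informs $N$ players and puts only one at risk. This reverses the familiar comparison under public payoffs [BH99, KRC05].

#### 1.3.2 Patient players

For $s>0$ let $D_{1+s}=\frac1s\log\mathbf E_L[(\ell^i_1)^{-s}]$, the Rényi divergence of order $1+s$ of $f_L$ from $f_H$. Let $D_1=-\mathbf E_L\log\ell^i_1$ be the Kullback–Leibler divergence, and let $D_\infty=\log(1/\mu)$. With $1/\infty=0$, set
$$\psi(b,\gamma)=\sup_{s>0}\frac{(b-\gamma/s)^+}{D_{1+s}}\quad(\gamma<\infty),\qquad \psi(b,\infty)=\frac b{D_\infty}.$$

**Corollary 1.3.** *Fix $p_0$ and the payoff laws, and assume $D_{1+s}<\infty$ for some $s>0$. Let $\delta\to1$, write $a=\log\frac1{1-\delta}$, and let $N$ vary so that $(\log N)/a\to\gamma\in[0,\infty]$. Then, uniformly over equilibria and players,*
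$$\frac{r_i}{a}\to\psi(1,\gamma),\qquad \frac{r^{\rm co}}a\to\psi\big((1-\gamma)^+,\gamma\big).$$

For $\gamma=0$ both limits equal $1/D_1$, the constant of Lai and Robbins [LR85] for an isolated player. A population of subpolynomial size is therefore useless at first order, even if it cooperates.

For $\gamma>0$ observing others helps, since $\psi(1,\gamma)\le1/D_{1+\gamma}<1/D_1$. For $0<\gamma\le1$ cooperation removes at least a further fraction $\gamma$ of the regret, since $\psi(1-\gamma,\gamma)\le(1-\gamma)\psi(1,\gamma)$. No population, however large, brings the equilibrium constant below $1/D_\infty$.

The iterated logarithm in Theorem 1.2(b) is needed, with coefficient one.

**Proposition 1.4.** *Fix $p_0$ and payoff laws with $\mu>0$. Let $\delta\to1$ and $N=\lceil z\rceil$. Then $R_N(z/N)=0$ and $r^{\rm co}\sim\log^*N$.*

### 1.4 Large games with a fixed discount factor

We now fix everything except $N$, as in [RSV07] and [Sal]. We assume $z>\bar x$, so that everybody enters the game. Let
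$$n_1=\min\{n\ge1: z\mu^n\le\bar x\},\qquad U=\inf_{n\ge0}\big[d(n)+z(\delta\mu)^n\big].$$

The number $U$ is the regret of a fictitious isolated player who learns from a different signal. At each stage this signal reveals the High state with probability $1-\mu$ if the state is High, and is silent otherwise.

**Theorem 1.5.** *(a) For every $N$, every symmetric equilibrium satisfies $r_i\ge U$.*

*(b) If $\nu^{n_1}>\bar x$, every sequence of equilibria satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{i=1}^N r_i\le1+\delta U .$$

So, under the hypothesis of (b), all limits of symmetric equilibrium regrets lie in $[U,1+\delta U]$, an interval of length at most one. This covers both sides of Salomon's alternative. The hypothesis always holds if $\nu=\infty$. If $\mu>0$ it holds as soon as $z$ is large enough, because $\bar x\le4/\alpha^2$ (Lemma 3.1).

In [MV11] the players already have the conclusive signal, and the symmetric equilibrium gives them no more than isolation. With general signals, Theorem 1.5 shows that the crowd supplies this signal.

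We turn to learning. In the Low state everybody eventually leaves. We say that a sequence of equilibria has *perfect learning* if $\mathbf P_H(\zeta<\infty)\to0$. By inequality (9) below, this holds exactly when an observer of the exits can identify the state with vanishing error.

**Theorem 1.6.** *(a) If $\nu=\infty$, every sequence of equilibria with $N\to\infty$ has perfect learning.*

*(b) Assume $\mu>0$ and $\nu<\infty$. Consider symmetric equilibria with $N\to\infty$ and a date $n$ such that $\mathbf P_L(\sigma<n)\to0$. Suppose that the expected number of exits at date $n$, under $\mathbf P_L(\cdot\mid\sigma\ge n)$, stays in a compact subset of $(0,\infty)$. Then $\liminf\mathbf P_H(\zeta<\infty)>0$.*

The sequences in (b) are the Poisson equilibria of [Sal, Theorem 1.5]. The role of unbounded news recalls Smith and Sørensen [SS00]. Here unbounded good news is enough, even though every exit is caused by bad news.

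### 1.5 Examples

For Gaussian payoffs with a common variance, $D_{1+s}=(1+s)D_1$. The limits in Corollary 1.3 are
$$\frac{(\sqrt{1+\gamma}-\sqrt\gamma)^2}{D_1}\ \text{ in equilibrium},\qquad \frac{\big((1-\sqrt\gamma)^+\big)^2}{D_1}\ \text{ under cooperation}.$$
The table gives them as fractions of the regret of an isolated player.

| $\gamma$ | 0 | 1/4 | 1/2 | 1 |
|---|---|---|---|---|
| Equilibrium | 1 | 0.382 | 0.268 | 0.172 |
| Cooperation | 1 | 0.250 | 0.086 | 0 |

In the first example of [Sal], $X^i_n+1$ is exponential, with parameter $0.9$ in state $H$ and $1.1$ in state $L$. Then $\mu=9/11$, $\nu=\infty$ and $D_1=D_\infty-(1-\mu)$. For patient players, an arbitrarily large population divides the equilibrium regret by $D_\infty/D_1\approx10.6$ and no more. For $p_0=1/2$ and $\delta=0.99$, all limits of symmetric equilibrium regrets lie between $19.05$ and $19.87$, and learning is perfect.

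## 2 Sketch of the proofs

### 2.1 Equilibria

Seeing others stay is good news. So the first player to leave must have a low private belief, and the first exit cannot come long before the alarm.

The good news carried by $n$ quiet dates is at most $1/\mathbf P_L(\sigma\ge n)$. Evaluated at $n=\sigma$, this quantity is stochastically smaller than the inverse of a uniform variable, whatever the equilibrium. So the first exit cannot come long after the alarm.

The first exit brings the public belief down to the order of $p^*$. Each player's own payoffs then drive him out at a geometric rate. A union bound over players would cost $\log N$. We avoid it by showing that play can be unpredictable only when it is informative.

### 2.2 Cooperation

A wrong first exit costs the team only $z/N$ per head, which explains the term $R_N(z/N)$. Such an exit is too weak a reason for everyone to follow, so the team confirms it by polls. The exits in a poll of $k$ players carry a likelihood ratio exponential in $k$. This justifies putting exponentially many players at risk in the next poll. After about $\log^*N$ polls everyone can leave.

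### 2.3 Fixed discount factor

Until a large wave of exits occurs, almost all players stay, including those with nearly the worst possible payoffs. Their willingness to stay bounds the expected wait for the wave by $U$. A typical player can wait for the wave and pay one more stage to read it.

## 3 Proofs

### 3.1 Preliminary results

#### 3.1.1 Beliefs

Fix any strategy profile. A finite public history has positive probability in one state if and only if it has in the other. We consider only such histories.

We use the standard product structure of public histories (see [RSV07, HMST21]). For a history $h$ of length $n$, let $A^j(h)$ be the event that the seed and payoffs of player $j$ make him act as in $h$ when he faces the prefixes of $h$. This event does not involve $X^j_n$ or later payoffs, and $\{h_n=h\}=\bigcap_jA^j(h)$. Hence, given the state and $h_n$, the players' private data are independent. Define
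$$\Lambda^j_n=\frac{\mathbf P_H(A^j(h))}{\mathbf P_L(A^j(h))}\bigg|_{h=h_n},\qquad y_n=z\prod_j\Lambda^j_n,\qquad x^i_n=zZ^i_n\prod_{j\ne i}\Lambda^j_n .$$
Then $y_n/z$ is the density of $\mathbf P_H$ with respect to $\mathbf P_L$ on the public information at date $n$. Likewise $x^i_n/z$ is the density on the information of player $i$. We define $x^i_n$ by the same formula after he has left.

For an active player $j$, let $q^j_\theta=q^j_{\theta,n}$ be his probability of leaving at date $n$, given $h_n$ and the state $\theta$. Let $s^j_\theta=1-q^j_\theta$. The ratio $\Lambda^j_{n+1}/\Lambda^j_n$ equals $q^j_H/q^j_L$ if he leaves and $s^j_H/s^j_L$ if he stays. Under $\mathbf P_L(\cdot\mid h_n)$ these ratios are independent with mean one. Their square roots have means
$$\beta_j=\sqrt{q^j_Hq^j_L}+\sqrt{s^j_Hs^j_L}=1-\tfrac12\Big(\sqrt{q^j_H}-\sqrt{q^j_L}\Big)^2-\tfrac12\Big(\sqrt{s^j_H}-\sqrt{s^j_L}\Big)^2 .$$
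We write $\lambda_{\theta,n}=\sum_jq^j_{\theta,n}$, where the sum is over active players.

A change of measure gives
$$\mathbf E_L[x^j_n\mid h_n]=y_n,\qquad \mathbf E_L[x^j_n\mathbf 1_{\tau_j=n}\mid h_n]=y_nq^j_H. \tag{1}$$
Given the information of player $i$ at date $n$, the ratio $x^i_{n+1}/x^i_n$ is, under $\mathbf P_L$, the product of $\ell^i_{n+1}$ and an independent factor with mean one. So the conditional mean of its square root is at most $\rho$. With (1) and Jensen's inequality,
$$\mathbf E_L\Big[\sqrt{x^i_{m+k}}\ \Big|\ h_m\Big]\le\rho^k\sqrt{y_m}. \tag{2}$$

Finally, let $u_\theta=\mathbf P_\theta(\ell^i_1<1)$. Then $u_L-u_H=1-\int\min(f_H,f_L)\ge\alpha$.

#### 3.1.2 Cutoffs

Apart from its quantitative bounds, the next lemma is known from [RSV07] and [Sal].

**Lemma 3.1.** *We have $\bar x\le4/\alpha^2$. In any equilibrium, for each history $h_n$ and each active player $i$:*

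*(a) there is $c\in[1,\bar x]$ such that, almost surely, he leaves if $x^i_n<c$ and stays if $x^i_n>c$;*

*(b) his continuation regret is a nondecreasing function of $x^i_n$, and this function is the identity on $[0,c]$;*

*(c) $q^i_H\le q^i_L$, and if $n\ge1$ then $q^i_L-q^i_H\ge\alpha\min(q^i_L,s^i_L)$.*

*In particular $\Lambda^i_n\ge1$ for every active player.*

*Proof.* Given the state and the information of $i$, the joint law of the others' data and of his future payoffs depends only on $h_n$. A continuation plan therefore has two coefficients, $c_L=\mathbf E_Ld(\tau_i-n)$ and $c_H=\mathbf E_H\delta^{\tau_i-n}$, that do not depend on his past data. Its *continuation regret* is $c_L+x^i_nc_H$. The part of $r_i$ that depends on his play from $h_n$ onwards is $\delta^n$ times the $\mathbf P_L$-integral of this quantity over the event that $h_n$ is reached.

Leaving at once gives $x^i_n$. Let $W(x)$ be the infimum of $c_L+xc_H$ over plans that stay at date $n$. Countably many plans suffice to give this infimum for all $x$, so a best reply attains $\min(x^i_n,W(x^i_n))$ almost surely.

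Plans that stay have $c_L\ge1$ and $0\le c_H\le\delta$. So $W\ge1$, and $W$ is nondecreasing and $\delta$-Lipschitz. Thus $x-W(x)$ is strictly increasing and has a unique zero $c\ge1$. The player may ignore the others, so $c$ is at most the corresponding zero for $N=1$, which is $\bar x$. This proves (a) and (b).

For $x>1$, an isolated player may stay until $t=T_1(x)$. Markov's inequality gives $\mathbf P_L(t>k)\le\sqrt x\,\rho^k$. Also $x\,\mathbf P_H(t<\infty)=\mathbf E_L[xZ^1_t]\le1$. So either $\bar x=1$ or $\bar x\le\sqrt{\bar x}/\alpha+1$. In both cases $\sqrt{\bar x}\le2/\alpha$.

By (a), leaving is a likelihood ratio test given $A^i(h_n)$. By the Neyman–Pearson lemma, it has the smallest $H$-probability among all randomized tests with $L$-probability $q^i_L$. Comparison with a constant test gives $q^i_H\le q^i_L$.

For $n\ge1$ put $m=\min(q^i_L,s^i_L)$. With probability $m$, use the test $\{\ell^i_n<1\}$. Otherwise use a constant test, chosen so that the total $L$-probability is $q^i_L$. This is possible because $m\le q^i_L\le1-m$. The resulting test has $H$-probability $q^i_L-m(u_L-u_H)$, which proves (c). $\square$

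Combining (a) with (1), (2) and a change of measure, every equilibrium satisfies
$$y_nq^j_H\le\bar x\,q^j_L,\qquad s^j_L\le y_ns^j_H, \tag{3}$$
$$\mathbf P_L(\tau_i>m+k\mid h_m)\le\rho^k\sqrt{y_m}, \tag{4}$$
$$z\,\mathbf P_H(\tau_i=n,\ B)\le\bar x\,\mathbf P_L(\tau_i=n,\ B)\quad\text{for every event $B$ determined by }h_n. \tag{5}$$

#### 3.1.3 The alarm

Let $\mathcal G_n$ be generated by all seeds and by the first $n$ payoffs of all players. For any profile, set $G_n=\mathbf P_L(\sigma\ge n)$ for $n\le\infty$.

**Lemma 3.2.** *Let $w>0$ and $T=T_N(w)$.*

*(a) Let $t$ be a $(\mathcal G_n)$-stopping time and $J$ a $\mathcal G_t$-measurable player. On $\{t<\infty\}$,*
$$\mathbf P_L(T>t+k\mid\mathcal G_t)\le\rho^k\sqrt{wZ^J_t}.$$

*(b) For any profile, $\mathbf P_L(G_\sigma\le v)\le v$ for all $v\in[0,1]$, and*
$$\mathbf P_L\big(\sigma>T+k,\ \ wZ^j_{T+k}\ge G_{T+k}\text{ for all }j\big)\le\sqrt2\,\rho^{k/2}.$$

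*Proof.* If $T>t+k$ then $wZ^J_{t+k}>1$. Markov's inequality for the square root gives (a). In particular $T<\infty$ almost surely under $\mathbf P_L$.

The event $\{G_\sigma\le v\}$ is either empty or equal to $\{\sigma\ge m\}$, where $m\le\infty$ is the first index with $G_m\le v$. So its probability is at most $v$. It follows that $\mathbf E_LG_\sigma^{-1/2}\le2$.

Let $J$ be the first player with $wZ^J_T\le1$, and let $Q=Z^J_{T+k}/Z^J_T$. The event in (b) implies $Q\ge G_\sigma$. By Cauchy–Schwarz, its probability is at most
$$\mathbf E_L\big[Q^{1/4}G_\sigma^{-1/4}\big]\le(2\rho^k)^{1/2}.\qquad\square$$

#### 3.1.4 Large waves reveal the state

This subsection is used only for the results of Section 1.4, and assumes that setting. In equilibrium nobody leaves before $n_1$. Indeed, by Lemma 3.1, a first leaver $j$ has $z\mu^\sigma\le zZ^j_\sigma\le x^j_\sigma\le\bar x$.

Fix an integer $K>n_1$ and a number $\eta\in(0,1]$ with $\eta\nu^{n_1}>\bar x$. Put $N_m=N^{(m+1)/(K+1)}$. Let $\omega$ be the first date $m\in[n_1,K)$ at which $y_m\le\eta$ or $\lambda_{L,m}\ge N_m$, and let $\omega=K$ if there is none. The event $\{\omega=m\}$ is determined by $h_m$. We say that there is a *wave* if $\omega<K$ and $y_\omega>\eta$.

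The following lemma adapts the counting test of [Sal, Proposition 1.6] to histories with earlier exits.

**Lemma 3.3.** *As $N\to\infty$, uniformly over equilibria:*

*(a) the numbers $e_i=\mathbf P_L(\tau_i<\omega)$ satisfy $\frac1N\sum_ie_i\to0$;*

*(b) for each $i$ there is a test of the state, based on $h_\omega$ and the decisions of the other players at date $\omega$, whose error probabilities given $h_\omega$ tend to $0$. The convergence is uniform over $i$ and over histories with a wave.*

*Proof.* The expected number of exits before $\omega$ is at most $\sum_{m<K}N_m=o(N)$. This gives (a).

For (b), choose $c>1$ with $\eta\nu^{n_1}>c^2\bar x$. Let
$$p=\min_{n_1\le m<K}\mathbf P_L(Z^1_m\ge c^2\bar x/\eta)>0,\qquad \varepsilon=\min(p/2,\ 1-1/c).$$
Fix a history with a wave at date $m$. Call an active player $j$ *regular* if $\mathbf P_L(A^j)\ge1-\varepsilon$. Since $\mathbf P_L(A^j)\ge1-\sum_{l<m}q^j_{L,l}$, at most $\sum_{l<m}N_l/\varepsilon=o(N_m)$ active players are not regular.

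A regular player has $\Lambda^j_m\le c$, hence $x^j_m\ge\eta Z^j_m/c$. So he leaves only if $Z^j_m\le c\bar x/\eta$. Suppose $q^j_L>0$. Let $M\le c\bar x/\eta$ be the $\mathbf P_L$-mean of $Z^j_m$ given $A^j$ and given that he leaves.

By the cutoff property, $Z^j_m\ge M$ whenever he stays. Given $A^j$, with probability at least $p/2$ he has $Z^j_m\ge c^2\bar x/\eta\ge cM$, and he then stays. Hence
$$\frac{q^j_H}{q^j_L}=\frac{M}{\mathbf E_L[Z^j_m\mid A^j]}\le g:=\frac1{1+(c-1)p/2}<1 .$$

Count the exits at date $m$ among regular players other than $i$. For large $N$, the mean of this count is some $\lambda\ge N_m/2$ in state $L$, and at most $g\lambda$ in state $H$. Its variance is at most $\lambda$ in both states. Declare the state Low if the count exceeds $(1+g)\lambda/2$. By Chebyshev's inequality, both errors are at most $4/((1-g)^2\lambda)$. $\square$

### 3.2 Main theorems

#### 3.2.1 Theorem 1.1

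Write $T=T_N(z)$. The bound on $\mathbf P_H(\tau_i<\infty)$ follows by summing (5) over $n$. In the steps below, probabilities and expectations are under $\mathbf P_L$ unless marked otherwise.

**Step 1: the first exit is close to the alarm.** On $\{\sigma\ge n\}$ all players are active, so every $\Lambda^j_n$ is at least $1$. Their product is $\mathbf P_H(\sigma\ge n)/G_n\le1/G_n$. Hence, on this event,
$$zZ^j_n\le x^j_n\le zZ^j_n/G_n .$$
A first leaver $J$ therefore has $zZ^J_\sigma\le\bar x$. If $\sigma>n$, every player has $x^j_n\ge1$, and so $zZ^j_n\ge G_n$. The two parts of Lemma 3.2 give
$$\mathbf P_L(T>\sigma+k)\le\frac2\alpha\rho^k,\qquad \mathbf P_L(\sigma>T+k)\le\sqrt2\,\rho^{k/2}. \tag{6}$$

**Step 2: each player follows.** Condition on $\sigma\ge n$. Let $E_j$ be the event that $j$ is the lowest-numbered player to leave at date $n$, and let $g_j=\prod_{k<j}s^k_L$. By independence and (3),
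$$\begin{aligned}\mathbf E_L\big[\sqrt{y_{n+1}}\,\mathbf 1_{E_j}\mid\sigma\ge n\big]&=\sqrt{y_nq^j_Hq^j_L}\ \prod_{k<j}\sqrt{s^k_Hs^k_L}\ \prod_{k>j}\beta_k\\ &\le\sqrt{\bar x}\;q^j_L\sqrt{g_j}\ \le\ 2\sqrt{\bar x}\,\big(\sqrt{g_j}-\sqrt{g_{j+1}}\big).\end{aligned}$$
The sum over $j$ is at most $2\sqrt{\bar x}\,(1-g_{N+1})=2\sqrt{\bar x}\,\mathbf P_L(\sigma=n\mid\sigma\ge n)$. Multiplying by $G_n$ and summing over $n$, we get
$$\mathbf E_L\sqrt{y_{\sigma+1}}\le4/\alpha. \tag{7}$$

The event $\{\sigma=n\}$ is determined by $h_{n+1}$. So (4) and (7) give $\mathbf P_L(\tau_i>\sigma+1+k)\le4\rho^k/\alpha$. Add the first bound of (6), and the second with $2k$ in place of $k$. This proves the tail bound of the theorem.

By (6), $\mathbf E_L|\sigma-T|\le C$. It remains to prove that $\mathbf E_L(\zeta-\sigma)\le C$.

**Step 3: a low public belief ends the game.** Suppose $y_n\le1/16$, and let $M$ be the number of players who stay at date $n$. By (3), each of them stays again with probability at most $y_{n+1}$. So
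$$\mathbf P_L(\zeta>n+1\mid h_{n+1})\le\min(1,My_{n+1})\le M\sqrt{y_{n+1}} .$$
Also by (3), $s^k_L\le s^k_H/16$ at date $n$, so $\beta_k\le e^{-s^k_H/4}$. With $S=\sum_js^j_H$,
$$\mathbf P_L(\zeta>n+1\mid h_n)\le\sqrt{y_n}\sum_j\sqrt{s^j_Hs^j_L}\prod_{k\ne j}\beta_k\le y_nS\,e^{-(S-1)/4}\le2y_n\le\tfrac12 .$$
Therefore
$$\sum_n\mathbf P_L(\zeta\ge n,\ y_n\le1/16)\le2\sum_n\mathbf P_L(\zeta\in\{n,n+1\})\le4. \tag{8}$$

**Step 4: surprises are informative.** At a date $n\ge1$, the *expected action* of an active player is his more likely action under $\mathbf P_L(\cdot\mid h_n)$, with ties resolved in favour of staying. There is a *surprise* at date $n$ if somebody takes the other action.

Let $m^j_\theta$ be the probability in state $\theta$ that $j$ takes the other action. Lemma 3.1(c) gives $|m^j_H-m^j_L|\ge\alpha m^j_L$. So the larger of these two numbers is at least $1+\alpha$ times the smaller. Since $1-(1+\alpha)^{-1/2}\ge\alpha/4$, we get
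$$1-\beta_j\ge\frac{\alpha^2}{32}\max(m^j_H,m^j_L).$$
Put $\beta=\prod_j\beta_j$. For both states $\theta$, a union bound gives $\beta\le\exp\big(-\alpha^2\,\mathbf P_\theta(\text{surprise}\mid h_n)/32\big)$. Hence
$$\mathbf P_\theta(\text{surprise}\mid h_n)\le\frac{64}{\alpha^2}(1-\beta).$$

Let $\Delta_n=\sqrt{y_n}\,(1-\beta)=\sqrt{y_n}-\mathbf E_L[\sqrt{y_{n+1}}\mid h_n]$. By telescoping and (7), $\mathbf E_L\sum_{n>\sigma}\Delta_n\le4/\alpha$. This has two consequences.

First, when $y_n>1/16$ a surprise has conditional probability at most $C\Delta_n$. Together with (8), this shows that the expected number of surprises after $\sigma$ is at most $C$.

Second, by Cauchy–Schwarz,
$$\mathbf E_L\big[\sqrt{y_{n+1}}\,\mathbf 1_{\text{surprise}}\mid h_n\big]\le\sqrt{y_n\,\mathbf P_H(\text{surprise}\mid h_n)\,\mathbf P_L(\text{surprise}\mid h_n)}\le C\Delta_n .$$
Call a date $m$ a *restart* if $m=\sigma+1$, or if $m-1>\sigma$ and there is a surprise at $m-1$. Whether $m$ is a restart is determined by $h_m$. We have shown that
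$$\mathbf E_L\sum_{m\text{ restart}}\sqrt{y_m}\le C .$$

**Step 5: the last exit.** Consider a restart $m$ at which somebody is active. The history $h_m$ has a unique continuation without surprises. Let $J_m$ be the lowest-numbered player among those who stay longest along it. He is determined by $h_m$, so (4) gives
$$\mathbf E_L[\tau_{J_m}-m\mid h_m]\le\sqrt{y_m}/\alpha .$$

Let $n$ be a date without a surprise, with $\sigma<n<\zeta$. Let $m$ be the last restart up to $n$. There is no surprise at dates $m,\dots,n$, and somebody stays at date $n$. Hence $\tau_{J_m}>n$. The number of such dates $n$ is thus at most $\sum_m(\tau_{J_m}-m)$, where the sum is over restarts with an active player. By Step 4 this sum has mean at most $C$.

Adding the dates with a surprise gives $\mathbf E_L(\zeta-\sigma)\le C$. $\square$

#### 3.2.2 Theorem 1.2

Part (a) follows from Theorem 1.1, because $d$ is $1$-Lipschitz on the integers and $0\le z\mathbf E_H\delta^{\tau_i}\le4/\alpha^2$. For part (b), let $w=z/N$ and $T=T_N(w)$.

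**Lower bound.** For any profile,
$$\frac1N\sum_ir_i\ge\mathbf E_Ld(\sigma)+w\,\mathbf E_H\delta^\sigma .$$
Let $\sigma_j$ be the exit date of player $j$ when nobody else leaves. The $\sigma_j$ are independent given the state, and $\sigma=\min_j\sigma_j$.

Let $m\le\infty$ be the first date with $\mathbf P_H(\sigma\le m)\ge1/2$, and let $t=\min(\sigma,m)$. Let $J$ be the lowest-numbered first leaver if $\sigma<m$, and let $J=1$ otherwise. For $n<m$,
$$\mathbf P_H(\sigma=n)\ge\sum_j\mathbf P_H(\sigma_j=n)\prod_{k\ne j}\mathbf P_H(\sigma_k>n)\ge\frac12\sum_j\mathbf E_L[Z^j_n\mathbf 1_{\sigma_j=n}]\ge\frac12\mathbf E_L[Z^J_n\mathbf 1_{\sigma=n}].$$
If $m<\infty$, then also $\delta^m\mathbf E_LZ^1_m=\delta^m\le2\mathbf E_H\delta^\sigma$. Thus $\mathbf E_L[\delta^tZ^J_t]\le4\mathbf E_H\delta^\sigma$, where the integrand is $0$ if $t=\infty$.

On $\{t<\infty\}$, Lemma 3.2(a) gives
$$\mathbf E_L[(T-t)^+\mid\mathcal G_t]\le\frac{\sqrt{wZ^J_t}}{\alpha}\le \frac{wZ^J_t}4+\frac1{\alpha^{2}} .$$
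Since $d(T)\le d(t)+\delta^t(T-t)^+$, we conclude that
$$R_N(w)\le\mathbf E_Ld(\sigma)+w\,\mathbf E_H\delta^\sigma+\alpha^{-2}.$$

**Upper bound.** We construct a profile with
$$\mathbf E_L(\zeta-T)^+\le\log^*N+C,\qquad w\,\mathbf E_H[\text{number of exits}]\le C .$$
Its average regret is then at most $R_N(w)+\log^*N+C$.

*Phase 1: the first exit.* We define a symmetric rule by induction on $n$, as long as nobody has left. The rule at earlier dates determines $G_n$. Call player $j$ *eligible* at date $n$ if $wZ^j_n\le G_n$. Let $\tilde q_n$ be the probability of this event under $\mathbf P_L(\cdot\mid\sigma\ge n)$.

If $N\tilde q_n\le1$, all eligible players leave. Otherwise the date is *rationed*, and each eligible player leaves with probability $1/(N\tilde q_n)$. In both cases the exit probability in state $L$ is $q_n=\min(\tilde q_n,1/N)$.

At a rationed date $G_{n+1}\le G_n/e$. So at most $\log(1/G_\sigma)$ rationed dates precede $\sigma$, and this number has mean at most $1$ by Lemma 3.2(b). At any other date before $\sigma$, nobody is eligible. Lemma 3.2(b) then gives
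$$\mathbf E_L(\sigma-T)^+\le1+\sum_{k\ge0}\sqrt2\,\rho^{k/2}\le C .$$

Only eligible players leave, so $w\mathbf P_H(\sigma_j=n)\le G_n\mathbf P_L(\sigma_j=n)\le G_nq_n$. Also $Nq_n\le2(1-(1-q_n)^N)$, because $Nq_n\le1$. Hence
$$w\,\mathbf E_H[\text{number of exits in Phase 1}]\le\sum_nG_nNq_n\le2\sum_n\mathbf P_L(\sigma=n)\le2 .$$
In particular $w\mathbf P_H(\sigma<\infty)\le2$.

*Phase 2: confirmation.* Put $c=\alpha^2/4$ and $k_{l+1}=\lfloor e^{ck_l}\rfloor$. Choose the integer $k_1$, depending only on $\rho$, so large that
$$ck_1/2\ge1,\qquad ck_{l+1}/2\ge e^{ck_l/2}\ \text{ for all } l,\qquad \sum_ll\,e^{-ck_l}\le1/2 .$$
Then $k_l\ge N$ for some $l\le\log^*N+1$.

An *attempt* consists of rounds $l=1,2,\dots$, each lasting one date. The first attempt starts at date $\sigma+1$. Round $l$, held at date $n$, is played as follows.

- If at most $k_l$ players are active, they all leave.
- Otherwise the $k_l$ lowest-numbered active players are polled, and each of them leaves if $\ell^j_n<1$. The round *succeeds* if at least $k_l(u_L+u_H)/2$ of them leave. In that case round $l+1$ follows.
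- If the round fails, the attempt ends. The lowest-numbered active player $j$ then leaves at the first date $n'>n$ with $Z^j_{n'}/Z^j_n\le1/2$, while the others wait. A new attempt starts at date $n'+1$ if anybody is left.

Given the state, the payoffs used in a poll are independent of the past. By Hoeffding's inequality, poll $l$ fails in state $L$ with probability at most $e^{-2ck_l}$. It succeeds in state $H$ with probability at most $e^{-2ck_l}$.

In state $H$, an attempt and the wait after it produce on average at most
$$1+k_1+\sum_lk_{l+1}e^{-2ck_l}\le k_1+2$$
exits. By a change of measure, the wait ends with probability at most $1/2$. So, given $\sigma<\infty$, Phase 2 produces on average at most $2k_1+4$ exits. Since $w\mathbf P_H(\sigma<\infty)\le2$, this proves the second requirement.

In state $L$, each attempt fails with probability at most $1/2$, so there are on average at most two attempts. For each of them, the expectation of its duration on the event that it fails is at most $\sum_ll\,e^{-2ck_l}\le1/2$. Each wait lasts on average at most $\sqrt2/\alpha$. An attempt that does not fail empties the game within $\log^*N+1$ dates. This proves the first requirement.

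Finally, suppose $N>z$. Split the players into groups with sizes in $[\lceil z\rceil,2\lceil z\rceil)$, and run the construction in each group separately. A group of size $N'$ has $R_{N'}(z/N')=0$ and $\log^*N'\le\log^*z+2$. This gives the bound with $\log^*z$. $\square$

#### 3.2.3 Theorem 1.5

**(a)** Let $n$ be the first date at which an exit has positive probability. It is finite by (4). Almost surely nobody leaves before $n$, so $x^i_n=zZ^i_n\ge z\mu^n$.

By symmetry, player $i$ himself leaves at date $n$ with positive probability. So his cutoff is at least $z\mu^n$. By Lemma 3.1(b), his continuation regret is almost surely at least $z\mu^n$. Hence
$$r_i\ge d(n)+\delta^nz\mu^n\ge U .$$

**(b)** Use Section 3.1.4 with $\eta=1$. Let $\omega^i$ be the value of $\omega$ in the play where $i$ never leaves and the others follow their strategies. Set $\omega^i=K$ if that play first reaches a history that has probability zero in equilibrium. Given the state, $\omega^i$ is independent of the data of player $i$. Moreover $\omega^i=\omega$ on $\{\tau_i\ge\omega\}$. We consider two deviations.

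*Leaving early.* Fix $n\ge0$ and $\varepsilon>0$. Let $B=\{Z^i_n\le\mu^n+\varepsilon\}$. Its probability $p=\mathbf P_L(B)$ is positive and does not depend on $i$ or $N$. Player $i$ could replace $\tau_i$ by $\min(\tau_i,n)$ on $B$. This is not profitable, so
$$\mathbf E_L\big[(d(\tau_i)-d(n))^+\mathbf 1_B\big]\le z\delta^n\mathbf P_H(B)\le z\delta^n(\mu^n+\varepsilon)\,p .$$
By independence, the left side is at least $p\,\mathbf E_L(d(\omega^i)-d(n))^+-e_i/(1-\delta)$. Also $\mathbf E_Ld(\omega)\le\mathbf E_Ld(\omega^i)+e_i/(1-\delta)$.

Average over $i$ and apply Lemma 3.3(a). Then let $\varepsilon\to0$ and optimize over $n$. This yields
$$\limsup_N\mathbf E_Ld(\omega)\le U .$$

*Waiting for the wave.* Consider the following rule for player $i$.

- If $\omega=K$, never leave.
- If $\omega<K$ and $y_\omega\le1$, leave at date $\omega$.
- If there is a wave, apply the test of Lemma 3.3(b). Leave at date $\omega+1$ if it says Low, and never leave otherwise.

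Let $\tau'$ be the date obtained by applying this rule to the equilibrium play. Let $F=\{\omega<K,\ y_\omega\le1\}$. We have
$$z\mathbf E_H[\delta^\omega\mathbf 1_F]=\mathbf E_L[\delta^\omega y_\omega\mathbf 1_F]\le\mathbf E_L[\delta^\omega\mathbf 1_F].$$
Since $d(\omega+1)=d(\omega)+\delta^\omega=1+\delta d(\omega)$, the three cases together give
$$\mathbf E_Ld(\tau')+z\mathbf E_H\delta^{\tau'}\le1+\delta\,\mathbf E_Ld(\omega)+\frac{\delta^K}{1-\delta}+o(1),$$
uniformly in $i$.

Now let player $i$ deviate to this rule, acting arbitrarily at histories that have probability zero in equilibrium. His exit date equals $\tau'$ except on $\{\tau_i<\omega\}$. This event has probability $e_i$ in state $L$. By (5), it has probability at most $\bar xe_i/z$ in state $H$. The deviation is not profitable, so
$$r_i\le1+\delta\,\mathbf E_Ld(\omega)+\frac{\delta^K}{1-\delta}+\Big(\frac1{1-\delta}+\bar x\Big)e_i+o(1).$$
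Average over $i$, let $N\to\infty$, and then let $K\to\infty$. $\square$

#### 3.2.4 Theorem 1.6

At date $\zeta$ all active players leave. Apply (3) to one of them and Lemma 3.1(c) to the others. This gives $y_{\zeta+1}\le\bar x$. So, for every event $B$ determined by the exit dates,
$$z\,\mathbf P_H(B,\ \zeta<\infty)\le\bar x\,\mathbf P_L(B). \tag{9}$$

**(a)** Since $\nu=\infty$, Section 3.1.4 applies with any $\eta\in(0,1]$ and any $K>n_1$. Fix one of the tests of Lemma 3.3(b). The following four events cover all plays.

- The event $\{\omega<K,\ y_\omega\le\eta\}$ has $\mathbf P_H$-probability at most $\eta/z$.
- A wave at which the test says Low has $\mathbf P_H$-probability $o(1)$.
- A wave at which the test says High has $\mathbf P_L$-probability $o(1)$.
- For each $i$, the event $\{\omega=K\}$ has $\mathbf P_L$-probability at most $\mathbf P_L(\tau_i\ge K)+e_i$. By (4) and Lemma 3.3(a), its probability is therefore at most $\sqrt z\,\rho^{K-1}+o(1)$.

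Apply (9) to the last two events, and recall that $\bar x<z$. We get
$$\limsup_N\mathbf P_H(\zeta<\infty)\le\eta/z+\sqrt z\,\rho^{K-1}.$$
Let $\eta\to0$ and $K\to\infty$.

**(b)** We have $n\ge n_1\ge1$. Let $q_\theta$ be the common exit probability at date $n$ given $\sigma\ge n$. It suffices to treat a subsequence along which $Nq_L\to\lambda\in(0,\infty)$.

At the history with no exit, $\mathbf P_L(A^j)^N=G_n\to1$ and $\mathbf P_L(A^j)\le\mathbf P_H(A^j)\le1$. So $\Lambda^j_n\to1$ and $y_n\to z$.

The players who leave are those with the lowest values of $Z^j_n$, and $q_L\to0$. So their cutoff for $Z^j_n$ tends to the essential infimum $\mu^n$. Hence $q_H/q_L\to\mu^n\in(0,1)$.

In state $H$, the number of exits at date $n$ is therefore asymptotically Poisson with mean $\lambda\mu^n>0$. After exactly $k$ exits,
$$y_{n+1}=y_n\Big(\frac{q_H}{q_L}\Big)^k\Big(\frac{1-q_H}{1-q_L}\Big)^{N-k}\longrightarrow z\mu^{nk}e^{\lambda(1-\mu^n)} .$$
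Fix $k$ so large that this limit is below $\nu^{-(n+1)}$. For large $N$, every remaining player then has $x^i_{n+1}\le\nu^{n+1}y_{n+1}<1$, and leaves. The probability of exactly $k$ exits has a positive limit in state $H$. $\square$

## Appendix

### Proof of Corollary 1.3

We have $\log z=a+O(1)$ and $\log^*z=o(a)$. By Theorem 1.2, it suffices to show that $R_N(w)/a\to\psi(b,\gamma)$ whenever $w\le z$ and $(\log w)^+/a\to b$.

Write $T=T_N(w)$ and work under $\mathbf P_L$. Since $\mathbf P_L(T>n)\le\sqrt w\,\rho^n$, the variables $T/a$ are bounded in $L^2$. Also $0\le T-d(T)\le(1-\delta)T^2$. So it is enough to prove that $T/a\to\psi(b,\gamma)$ in probability. For $b=0$ this follows from the same tail bound, so assume $b>0$.

Let $S_n=-\log Z^1_n$ and $\varphi(s)=\log\mathbf E_Le^{sS_1}=sD_{1+s}$. By Jensen's inequality, $\varphi(s)\ge sD_1>0$ for $s>0$.

*Lower bound.* If $\gamma=\infty$, use $T\ge(\log w)/D_\infty$. Otherwise let $0<t<\psi(b,\gamma)$, and choose $s$ with $t\varphi(s)<sb-\gamma$. A union bound and Doob's inequality give
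$$\mathbf P_L(T\le ta)\le N\,w^{-s}e^{ta\varphi(s)}\to0 .$$

*Upper bound.* Let $t>\psi(b,\gamma)$ and $n=\lceil ta\rceil$. If $\gamma=0$, then $tD_1>b$, and the law of large numbers gives $\mathbf P_L(T\le n)\to1$. In the other cases it suffices to show that $N\,\mathbf P_L(S_n\ge\log w)\to\infty$.

If $\gamma=\infty$, choose $c\in(b/t,D_\infty)$. For large $a$,
$$\mathbf P_L(S_n\ge\log w)\ge\mathbf P_L(S_1>c)^n=e^{-O(a)},$$
which is enough.

If $0<\gamma<\infty$, note that $\psi$ is Lipschitz in $b$, with constant $1/D_1$. So we can choose $b'>b$ and $t'<t$ with $t'>\psi(b',\gamma)$. For all $s\ge0$,
$$sb'-t\varphi(s)\le\min\big(sb',\ \gamma-(t-t')sD_1\big)\le\gamma-\varepsilon$$
for some $\varepsilon>0$ that does not depend on $s$.

Cramér's theorem [CP11] states that, for every real $x$,
$$\frac1n\log\mathbf P_L(S_n\ge nx)\to-\sup_{s\ge0}\big(sx-\varphi(s)\big).$$
With $x=b'/t$ it gives $\mathbf P_L(S_n\ge\log w)\ge e^{-(\gamma-\varepsilon)a+o(a)}$. Since $N=e^{\gamma a+o(a)}$, the claim follows. $\square$

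### Proof of Proposition 1.4

Since $z/N\le1$, we have $R_N(z/N)=0$. The upper bound is then Theorem 1.2(b).

For the lower bound, let $K=\log^*N$, and consider any profile with average regret at most $K$. We have $z/N\to1$ and $\delta^K\to1$. So, for $\delta$ close to $1$, the expected number of exits up to date $K$ in state $H$ is at most $2K$. In particular $\mathbf E_H\lambda_{H,n}\le2K$ for $n\le K$.

Define the public quantity
$$V_n=\#\{j:\tau_j<n\}+\sum_{m<n}(\lambda_{H,m}+\lambda_{L,m}).$$
We need two estimates, valid for $n\le K$.

First, every player has $\Lambda^j_n\ge\mu^K$. An active player with $\sum_{m<n}q^j_{H,m}\le1/2$ also has
$$\Lambda^j_n\ge\mathbf P_H(A^j)\ge\exp\Big(-2\sum_{m<n}q^j_{H,m}\Big).$$
There are at most $2V_n$ other players. Hence
$$y_n/z\ge\exp\big(-2(KD_\infty+1)V_n\big).$$

Second, at most $2V_n$ active players have $\mathbf P_L(A^j)<1/2$. By a change of measure, every other active player has $q^j_L\le2\mu^{-K}q^j_H$. Hence
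$$\lambda_{L,n}\le2V_n+2\mu^{-K}\lambda_{H,n}.$$

The second estimate gives $\mathbf E_L[V_{n+1}\mid h_n]\le5V_n+5\mu^{-K}\lambda_{H,n}$. We change measure using the first estimate. For large $K$ and all $v\ge K^2$, this gives
$$\mathbf E_L[V_{n+1}\mathbf 1_{V_n\le v}]\le5v+10K\mu^{-K}e^{2(KD_\infty+1)v}\le e^{v^2}/K^2 .$$

Set $v_0=K^2$ and $v_{n+1}=e^{v_n^2}$. Since $V_0=0$, Markov's inequality and induction give $\mathbf P_L(V_n>v_n)\le n/K^2\le1/K$.

Moreover $3v_{n+1}^2\le\exp(3v_n^2)$, so $\log^*v_n\le n+\log^*(3K^2)$. Take $n=K-2-\log^*(3K^2)$. Then $\log^*v_n<\log^*(\log N)$, so $v_n<\log N$.

Thus, with $\mathbf P_L$-probability at least $1-1/K$, fewer than $\log N$ players leave before date $n$. The average regret is therefore at least
$$\Big(1-\frac1K\Big)\Big(1-\frac{\log N}N\Big)d(n)=(1-o(1))K .\qquad\square$$
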